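# File Distribution When Downloads Are Faster Than Uploads: Exact and Near-Optimal Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server distributes a file of $\beta$ blocks to $n$ clients. In each slot a host can upload one block and download $k$. Host $i$ spends energy $\Delta_i$ in every slot in which it is active, and switching on or off is free. Verma et al. found the minimum energy for $k=1$. For $k\ge2$ they treated only equal costs $\Delta$, and left a gap that grows linearly with $\beta$. We close this gap: the minimum is $n(\beta+1)\Delta$ for all $k\ge 2$, $n\ge3$ and $\beta$. More generally, we extend their formula for $k=1$ to every $k$, and prove it exact for heterogeneous costs whenever at least $\max\{4,2k-2\}$ clients share the smallest cost in the system. For unrestricted costs, we compute in polynomial time the limiting energy per block, and a scheme whose excess energy is bounded independently of $\beta$. We also give a polynomial-time approximation scheme for every fixed $k$.

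## I. Introduction

A host that takes part in a file distribution consumes power for as long as it is on. Energy is therefore saved when hosts upload while they download, and when power-hungry hosts download quickly and go back to sleep. The second mechanism requires a download capacity larger than the upload capacity, which is common in access networks.

Verma, Rizzo, Fernández Anta, Cuevas Rumín and Azcorra [1] studied this problem in a slotted model, where the ratio between the two capacities is an integer $k$. For $k=1$ they determined the minimum energy for arbitrary per-slot costs [1, Theorems 2 and 3]. For $k\ge2$ they assumed that all hosts have the same cost $\Delta$. They solved the case $\beta\le n$, and for $\beta>n$ they showed that the minimum energy $E^*$ satisfies [1, Theorems 5 and 6]

$$n(\beta+1)\ \le\ E^*/\Delta\ \le\ n(\beta+1)+\lfloor\beta/n\rfloor+(\beta \bmod n)-1. \tag{1}$$

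These are the best bounds we know of. They leave open the exact value for equal costs, and they do not cover unequal costs, where fast downloads matter most.

We address both questions in the same model (equal upload capacities and free switching). Our contributions are as follows.

- We determine $E^*$ for equal costs, for all $k\ge2$, $n$ and $\beta$. The lower bound in (1) is the truth for $n\ge3$, and the upper bound is the truth for $n=2$.
- We give an exact formula for heterogeneous costs when at least $\max\{4,2k-2\}$ clients have the smallest cost in the system. For $k\ge3$ this threshold cannot be lowered.
- For arbitrary costs and any $k$, we compute $\lim_{\beta\to\infty}E^*/\beta$ in polynomial time, with a scheme whose additive error is bounded independently of $\beta$.
- For arbitrary costs and each fixed $k$, we give a polynomial-time $(1+\varepsilon)$-approximation, valid for all $n$ and $\beta$.

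Section II fixes the model, and Section III states the results and explains the schemes. Section IV gives numerical examples, Section V discusses earlier work, and Section VI concludes. The proofs are in the Appendix.

## II. System Model, Problem Definition and Assumptions

### A. System Model and Assumptions

We adopt the model of [1, Section II-C]. The *hosts* are a server $S$ and clients $H_0,\dots,H_{n-1}$, and any two can communicate. At the start, only $S$ holds the blocks $b_0,\dots,b_{\beta-1}$.

In one slot, a host uploads at most one block, which it must hold before the slot begins, and downloads at most $k$ blocks. A host is *active* in a slot if it uploads or downloads. Host $i$ pays $\Delta_i>0$ for each active slot, and nothing otherwise. We number the clients so that $\Delta_0\le\dots\le\Delta_{n-1}$, and write $\Delta_\Sigma=\Delta_S+\sum_i\Delta_i$. The system is *energy-homogeneous* if all $n+1$ costs are equal.

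### B. Problem and Costs

A *scheme* is a schedule that delivers every block to every client. We assume that no client receives a block twice, since repeated deliveries can be deleted. If host $i$ is active in $a_i$ slots of a scheme $z$, then

$$E(z)=a_S\Delta_S+\sum_{i=0}^{n-1}a_i\Delta_i .$$

The minimum over all schemes is $E^*$. A scheme lists $nβ$ transfers, so *polynomial time* means polynomial in $n$, $\beta$ and the bit length of the costs, which are then taken to be rational.

### C. Transfer Graphs and Chains

The *transfer graph* of a slot has an arc from each sender to its receiver. Its out-degrees are at most one, so each component is a tree or has exactly one cycle. We write $H\xrightarrow{j}H'$ for a transfer of $b_j$.

A *chain* pipelines $R$ blocks along a path that starts at $S$. It keeps $S$ active for $R$ slots, and each client on the path for at most $R+1$.

## III. Theoretical Analysis

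We begin with a lower bound and the systems that attain it. We then turn to arbitrary costs.

### A. Systems with Several Cheapest Clients

#### 1) Lower Bound

Let $t=\lceil\beta/k\rceil$ and

$$L=\beta\Delta_S+t\sum_{i=0}^{n-1}\Delta_i+\max\{0,\ n(\beta+1)-\beta-nt\}\cdot\min\{\Delta_S,\Delta_0\}.$$

**Theorem 1.** *For all $k,n,\beta\ge1$ and all costs, $E^*\ge L$.*

For $k=1$, $L$ is the optimum found in [1]. The proof (Appendix A) combines the two counting arguments of that paper. The new content is that $L$ can be attained for $k\ge2$.

#### 2) Optimal Distribution Schemes

To attain $L$, each client must upload in all its active slots except the first. Algorithm 1 achieves this for three clients. In its main loop, two clients exchange blocks while the server gives a new block to one of them, and the pair rotates.

**Algorithm 1.** Scheme for $n=3$, $k\ge2$, $\beta\ge3$. Client indices are taken modulo 3.

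1. For $\tau=0,\dots,\beta-1$, slot $\tau$ consists of:
   - $S\xrightarrow{\tau}H_\tau$;
   - $H_{\tau+1}\xrightarrow{\tau-2}H_\tau$, if $\tau\ge2$;
   - $H_\tau\xrightarrow{\tau-3}H_{\tau+1}$, if $\tau\ge3$.
2. Slot $\beta$ consists of $H_\beta\xrightarrow{\beta-3}H_{\beta+1}$, $\ H_{\beta+1}\xrightarrow{\beta-2}H_{\beta+2}$ and $H_{\beta+2}\xrightarrow{\beta-1}H_\beta$.
3. Slot $\beta+1$ consists of $H_{\beta+1}\xrightarrow{\beta-2}H_\beta$ and $H_\beta\xrightarrow{\beta-1}H_{\beta+1}$.

Further cheap clients are inserted as relays directly after the server. Expensive clients are then served in pairs. After an opening slot, each member of a pair gets one block per slot from its partner and $k-1$ from cheap clients.

**Theorem 2.** *Let $k\ge2$ and $\Delta_0=\dots=\Delta_{q-1}\le\Delta_S$. Suppose that $q=n\ge3$, or that $q\ge\max\{4,2k-2\}$. Then $E^*=L$ for every $\beta$, whatever the costs of the remaining clients. An optimal scheme can be built in polynomial time.*

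The proof is in Appendix B. The next two statements are proved in Appendix C.

**Corollary 1.** *In an energy-homogeneous system with $k\ge2$,*

$$E^*/\Delta=\begin{cases}2\beta,& n=1,\\ 2\beta+\lceil\beta/2\rceil+1,& n=2,\\ n(\beta+1),& n\ge3.\end{cases}$$

*In each case, an optimal scheme with $\beta+n-1$ slots exists.*

**Theorem 3.** *For every $k\ge3$ there is a system in which $2k-3$ clients have the smallest cost and $E^*>L$.*

#### 3) Optimal Number of Blocks

In [1], a file of size $B$ gives $\Delta=PB/(u\beta)+\delta$. Here $P$ is the power, $u$ the upload capacity and $\delta>0$ a per-slot overhead. For an energy-homogeneous system with $k\ge2$ and $n\ge3$, Corollary 1 gives

$$E^*=n\left(\frac{PB}{u}+\delta+\frac{PB}{u\beta}+\delta\beta\right).$$

By convexity, the best $\beta$ is a positive integer adjacent to $\sqrt{PB/(u\delta)}$. The cap $\beta\le n$, which applies for $k=1$ [1, Theorem 4], disappears.

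### B. Systems with Arbitrary Costs

#### 1) Many Blocks

A *pattern* is a loopless set of arcs in which all out-degrees are at most one, all in-degrees are at most $k$, and no arc enters $S$. The cost $\Delta(C)$ of a pattern $C$ is the total cost of the hosts it touches. A *distribution tree* is a spanning tree directed away from $S$. With $C$ ranging over patterns and $T$ over distribution trees, define

$$\rho=\min\Big\{\sum_C\Delta(C)\mu_C\ :\ \mu,\lambda\ge0,\ \ \sum_T\lambda_T=1,\ \ \sum_{C\ni e}\mu_C\ge\sum_{T\ni e}\lambda_T\ \text{ for every arc }e\Big\}. \tag{2}$$

**Theorem 4.** *For all $k,n,\beta$ and all costs, one can compute in polynomial time the number $\rho$ and a scheme $z$ with*

$$\beta\rho\ \le\ E^*\ \le\ E(z)\ \le\ \beta\rho+(n+1)^3\Delta_\Sigma .$$

*In particular, $\lim_{\beta\to\infty}E^*/\beta=\rho$ and $E(z)\le\big(1+k(n+1)^3/\beta\big)E^*$.*

Program (2) has exponentially many variables. We solve it by showing that good patterns need only be found for arc prices that come from a nested family of cuts. Appendix D gives the details.

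#### 2) Many Clients

The error in Theorem 4 grows with $n$, but large systems have a simpler structure. Sort the costs of all hosts, including the server, as $c_1\le\dots\le c_{n+1}$. Put $W_j=c_1+\dots+c_j$ and $W_0=0$. The $2k-2$ cheapest hosts act as *helpers*, numbered in this order.

A client takes a *role* $(\sigma,r)$, in which it downloads $r\in\{1,\dots,k\}$ blocks per active slot. If $\sigma=0$, it is served by helpers alone. If $\sigma=\pm1$, it also exchanges blocks with a partner of the opposite sign.

| Role | Helpers used | Helper cost $w(\sigma,r)$ |
|---|---|---|
| $(0,r)$ | $1,\dots,r$ | $W_r$ |
| $(+1,r)$ | $1,\dots,r-1$ | $W_{r-1}$ |
| $(-1,r)$ | $k,\dots,k+r-2$ | $W_{k+r-2}-W_{k-1}$ |

The two signs must be active for the same total time. A single multiplier $\theta$ enforces this:

$$\Lambda=\max_{\theta\in\mathbb R}\ \sum_{i=0}^{n-1}\ \min_{(\sigma,r)}\frac{\Delta_i+w(\sigma,r)+\sigma\theta}{r}. \tag{3}$$

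**Theorem 5.** *Let $k\ge2$, $n\ge4k$ and $c=c_{2k-2}$. For all $\beta$ and all costs, $E^*\ge\beta(\Delta_S+\Lambda-c)$. Moreover, one can build in polynomial time a scheme $z$ with*

$$E(z)\le(\beta+3k^2)\big(\Delta_S+\Lambda+(4k^2-1)c\big)\le\Big(1+\frac{3k^2}{\beta}\Big)\Big(1+\frac{8k^3}{n}\Big)E^*.$$

For the proof, see Appendix E.

#### 3) An Approximation Scheme

For fixed $k$, Theorems 4 and 5 together handle every system with many blocks. A dynamic program, given in Appendix F, handles bounded $\beta$.

**Theorem 6.** *For every fixed $k\ge2$ and $\varepsilon>0$, there is a polynomial-time algorithm that, given any $n$, $\beta$ and costs, returns a scheme with energy at most $(1+\varepsilon)E^*$.*

## IV. Performance Evaluation

The figures below are evaluations of the exact formulas. We ran no simulations.

**Homogeneous scenario.** For $n=3$ and $\beta=3000$, the upper bound in (1) is $10002\,\Delta$, and the optimum is $9003\,\Delta$. The relative gain shrinks as $n$ grows.

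**Heterogeneous scenario.** Take $n=200$ and $\beta=400$. Six clients have cost 1, and all other hosts have cost 8. The scheme of [1] for heterogeneous costs is optimal for $k=1$, and Theorem 2 gives the optimum for $k=2$ and $k=4$.

| $k$ | $E^*$ | Saving over the $k=1$ scheme |
|---|---|---|
| 1 | 626,400 | – |
| 2 | 354,600 | 43% |
| 4 | 218,800 | 65% |

## V. Related Work

**Energy-efficient file distribution.** The model, the transfer graphs, and the idea of attaching the server to a cycle of exchanging clients all come from [1]. That work was followed by conference and journal papers [2], [3]. We have not been able to consult their full texts, so our comparisons refer to [1]. Sucevic, Andrew and Nguyen [4], [5] study the on-time of peers and the balance between peer and server energy. The optimal strategies in [4] concern at most three peers, with heuristics for larger systems.

**Completion time and throughput.** Mundinger, Weber and Weiss [6] and Goetzmann et al. [7] minimize the completion time. Beaumont et al. [8], [9] maximize broadcast throughput by linear programming over weighted trees and sets of simultaneous transfers. Program (2) adapts their formulation. The added difficulty here is that a host pays once per slot, however many transfers it takes part in.

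**Techniques.** Tracking a fractional schedule with bounded delay is an idea used by Bertsimas and Sethuraman [10] for job shops. Stopping the ellipsoid method when a separation attempt yields a solution follows Carr et al. [11]. Dynamic programming over counts of types is standard in approximation schemes [12]. We also use arborescence duality [13], [14] and the ellipsoid method [15], in the forms stated in Appendix D.

## VI. Conclusions

For $k\ge2$, the minimum energy is now known exactly for all energy-homogeneous systems, and for heterogeneous systems in which at least $\max\{4,2k-2\}$ clients have the smallest cost. For arbitrary costs, the limiting energy per block is computable in polynomial time, and for fixed $k$ the optimum can be approximated arbitrarily well. We do not know whether computing $E^*$ exactly for arbitrary costs is NP-hard. The reduction in [1] uses unequal upload capacities and does not apply here.

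## References

[1] K. Verma, G. Rizzo, A. Fernández Anta, R. Cuevas Rumín, and A. Azcorra, "Greening file distribution: Centralized or distributed?" arXiv:1111.4511, 2011.

[2] K. Verma et al., "Greening the Internet: Energy-optimal file distribution," in *IEEE NCA*, 2012.

[3] K. Verma et al., "Energy-optimal collaborative file distribution in wired networks," *Peer-to-Peer Networking and Applications*, vol. 10, no. 4, pp. 925–944, 2017.

[4] A. Sucevic, L. Andrew, and T. Nguyen, "Powering down for energy efficient peer-to-peer file distribution," in *GreenMetrics*, 2011.

[5] L. Andrew, A. Sucevic, and T. Nguyen, "Balancing peer and server energy consumption in large peer-to-peer file distribution systems," in *IEEE GreenCom*, 2011.

[6] J. Mundinger, R. Weber, and G. Weiss, "Optimal scheduling of peer-to-peer file dissemination," *Journal of Scheduling*, vol. 11, pp. 105–120, 2008.

[7] K.-S. Goetzmann, T. Harks, M. Klimm, and K. Miller, "Optimal file distribution in peer-to-peer networks," in *ISAAC*, 2011.

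[8] O. Beaumont, A. Legrand, L. Marchal, and Y. Robert, "Pipelining broadcasts on heterogeneous platforms," in *IPDPS*, 2004.

[9] O. Beaumont and L. Marchal, "Pipelining broadcasts on heterogeneous platforms under the one-port model," LIP Research Report 2004-32, 2004.

[10] D. Bertsimas and J. Sethuraman, "From fluid relaxations to practical algorithms for job shop scheduling: the makespan objective," *Mathematical Programming*, vol. 92, 2002.

[11] R. Carr, L. Fleischer, V. Leung, and C. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," in *SODA*, 2000.

[12] D. Hochbaum and D. Shmoys, "Using dual approximation algorithms for scheduling problems: theoretical and practical results," *Journal of the ACM*, vol. 34, 1987.

[13] J. Edmonds, "Optimum branchings," *Journal of Research of the National Bureau of Standards*, vol. 71B, 1967.

[14] D. R. Fulkerson, "Packing rooted directed cuts in a weighted directed graph," *Mathematical Programming*, vol. 6, 1974.

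[15] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

## Appendix

### A. Proof of Theorem 1

The server uploads every block, so $a_S\ge\beta$. A client downloads at most $k$ blocks per slot, so $a_i\ge t$.

Each of the $n\beta$ transfers uses one active slot of its sender. In addition, every client is active without uploading in the slot of its first download. Hence $a_S+\sum_ia_i\ge n(\beta+1)$. Now write

$$E(z)=\beta\Delta_S+t\sum_i\Delta_i+(a_S-\beta)\Delta_S+\sum_i(a_i-t)\Delta_i. \tag{4}$$

The numbers $a_S-\beta$ and $a_i-t$ are nonnegative, and their sum is at least $n(\beta+1)-\beta-nt$. Each multiplies a cost of at least $\min\{\Delta_S,\Delta_0\}$. ∎

### B. Proof of Theorem 2

Call a schedule, possibly incomplete, *frugal* if the server uploads each block exactly once and each client has exactly one active slot without an upload. By the count in Appendix A, a complete frugal schedule satisfies

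$$a_S=\beta,\qquad a_S+\sum_ia_i=n(\beta+1). \tag{5}$$

**Lemma 1.** *Take a frugal schedule and a nonempty set $Q$ of blocks. Using one more slot, we can add a client $Y$ that receives exactly $Q$. The schedule stays frugal, and the other clients receive the same blocks as before.*

*Proof.* Let $f_1,\dots,f_m$ be the blocks of $Q$ in the order in which the server uploads them. Prepend a slot in which $S$ sends $f_1$ to $Y$. In the slot in which $S$ used to send $f_j$ to a client, let $Y$ send it instead. If $j<m$, let $S$ send $f_{j+1}$ to $Y$ in that slot.

The old clients upload and download as before. The server still uploads each block once, and $Y$ uploads in all its active slots but the first. ∎

**Lemma 2.** *For $k\ge2$, $n\ge3$ and every $\beta$, there is a frugal scheme with $\beta+n-1$ slots.*

*Proof.* By Lemma 1, with $Q$ the whole file, it suffices to give for each $\beta$ such a scheme with at most three clients.

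For $\beta=1$, use one client and one slot. For $\beta=2$, the server gives one block to each of two clients, who swap them in a third slot.

For $\beta\ge3$, use Algorithm 1. Block $b_j$ reaches $H_j$ in slot $j$. Its other two transfers are as follows.

| Block | Second transfer | Third transfer |
|---|---|---|
| $j\le\beta-3$ | $H_j\to H_{j+2}$ in slot $j+2$ | $H_j\to H_{j+1}$ in slot $j+3$ |
| $j=\beta-2$ | $H_{\beta+1}\to H_{\beta+2}$ in slot $\beta$ | $H_{\beta+1}\to H_\beta$ in slot $\beta+1$ |
| $j=\beta-1$ | $H_{\beta+2}\to H_\beta$ in slot $\beta$ | $H_\beta\to H_{\beta+1}$ in slot $\beta+1$ |

So every client gets every block, from a host that already holds it. In each slot a host uploads at most one block and downloads at most two. The only active slots without an upload are slot $i$ for $H_i$, where $i=0,1,2$. ∎

Since $2(t-1)\le k(t-1)<\beta$, we can fix distinct blocks $\xi_1,\dots,\xi_{t-1},\eta_1,\dots,\eta_{t-1}$. In the next lemma, a *seed* is a client that holds the whole file.

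**Lemma 3.** *(a) With $2k-2$ seeds, two empty clients $X,Y$ can obtain the file so that each is active in exactly $t$ slots and uploads in all but the first.*

*(b) Suppose that $X$ is empty and $Y$ lacks only the blocks $\xi_s$. With $k$ seeds, both can obtain the file so that $X$ behaves as in (a) and $Y$ uploads in every new active slot.*

*In both cases the server is not used, and seeds are active only to upload.*

*Proof.* (a) Put $r=\beta-k(t-1)$, so that $1\le r\le k$. There are $r+(k-1)(t-1)$ blocks other than the $\eta_s$. List them starting with $\xi_1,\dots,\xi_{t-1}$, and cut the list into portions $0,1,\dots,t-1$ of sizes $r,k-1,\dots,k-1$. These are the portions of $X$. All are nonempty, so $\xi_s$ lies in a portion numbered at most $s-1$. Define the portions of $Y$ in the same way, with $\xi$ and $\eta$ exchanged.

First, $X$ and $Y$ receive their portions $0$ in two separate slots, each from $r\le k\le2k-2$ seeds. Then come joint slots $s=1,\dots,t-1$. In joint slot $s$, $X$ sends $\xi_s$ to $Y$, $Y$ sends $\eta_s$ to $X$, and each receives its portion $s$ from its own $k-1$ seeds. Both exchanged blocks were received earlier, and both clients end with the whole file.

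(b) Use the same schedule without the transfers from seeds to $Y$. ∎

We now prove the theorem. If $q=n\ge3$, take the scheme of Lemma 2. Otherwise $q\ge\max\{4,2k-2\}$. Call $H_0,\dots,H_{q-1}$ cheap and the other clients expensive.

If $n-q$ is even, serve the cheap clients by Lemma 2. Then serve the expensive ones in pairs by Lemma 3(a), with cheap seeds.

If $n-q$ is odd, serve $q-1\ge3$ cheap clients by Lemma 2. Add the last cheap client $Y$ by Lemma 1, giving it all blocks except the $\xi_s$. Since $q-1\ge\max\{3,2k-3\}\ge k$, Lemma 3(b) completes $Y$ and one expensive client. The remaining expensive clients are served in pairs as before.

In every case the scheme is frugal, and each expensive client has $a_i=t$. By (5), the nonnegative numbers $a_i-t$ of the cheap clients sum to $n(\beta+1)-\beta-nt$. Equation (4) gives $E(z)=L$. ∎

### C. Proofs of Corollary 1 and Theorem 3

*Corollary 1.* The case $n=1$ is immediate. The case $n\ge3$ follows from Lemma 2, equation (5) and the count in Appendix A.

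Let $n=2$. The first uploads of the $\beta$ blocks occupy $\beta$ different slots. After the last of these, one client still lacks that block, so there are at least $\beta+1$ nonempty slots.

Each block passes between the clients at most once, so at most $\lfloor\beta/2\rfloor$ slots contain a cycle. Every other nonempty slot has an active host that does not upload. Thus $E^*/\Delta\ge2\beta+\beta+1-\lfloor\beta/2\rfloor$, which is the stated value.

For equality, let $S$ send $b_j$ to $H_{j\bmod2}$ in slot $j$. For $0\le i<\lfloor\beta/2\rfloor$, the clients swap $b_{2i}$ and $b_{2i+1}$ in slot $2i+2$. If $\beta$ is odd, the last block is forwarded in slot $\beta$. Among the $\beta+1$ slots, those with a swap have no active host that fails to upload, and the others have exactly one. ∎

*Theorem 3.* Take $\beta=2k$, so $t=2$, and $n=5k^2$. Give cost 1 to $2k-3$ cheap clients. Give cost 2 to the server and to the other, expensive, clients.

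Suppose that a scheme has energy $L$. Since $n(\beta+1)-\beta-nt>0$, equality in Appendix A forces three properties:

- the server is active in exactly $\beta$ slots;
- each expensive client is active in exactly two slots, and so downloads $k$ blocks in each;
- there are exactly $n$ occasions on which an active host does not upload.

Consider the components of all the transfer graphs. A component with $g$ expensive clients has at least $gk$ arcs, and hence at least $g(k-1)$ other hosts. Only $2k-2$ other hosts exist. So $g\le2$, and $g=2$ requires the server, which can happen at most $\beta$ times.

A component with $g=1$ is a tree, which happens at most $n$ times, or has a cycle. In the latter case a cheap client downloads a block, which happens at most $(2k-3)\beta$ times. Counting the active slots of expensive clients gives

$$2(n-2k+3)\le2\beta+n+(2k-3)\beta .$$

This says $n\le4k^2+2k-6$, which contradicts $n=5k^2$. ∎

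### D. Proof of Theorem 4

#### 1) Lower Bound

In any scheme, the transfers of one block form a distribution tree. Let $\beta\lambda_T$ count the blocks that use $T$, and let $\beta\mu_C$ count the slots with transfer graph $C$. This is a feasible solution of (2) with value $E(z)/\beta$. Hence $E^*\ge\beta\rho$.

#### 2) Solving the Linear Program

A family of sets is *laminar* if any two of its members are disjoint or nested. For a vector indexed by hosts or arcs, its value on a set means the sum over that set.

**Lemma 4.** *Let $\mathcal L$ be a laminar family of sets of clients, with rational weights $y_U\ge0$. Let $\pi'_e$ be the total weight of the sets that arc $e$ enters. A pattern maximizing $\pi'(C)-\Delta(C)$ can be found in polynomial time.*

*Proof.* Add to $\mathcal L$, with weight zero, the set of all hosts and all missing singletons. Fix the number $N\le n+1$ of arcs. The out-degrees $o_j$ and in-degrees $r_j$ of a pattern with $N$ arcs are integers satisfying

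$$o_j\in\{0,1\},\quad 0\le r_j\le k,\quad r_S=0,\quad o_j+r_j\le N,\quad \sum_jo_j=\sum_jr_j=N. \tag{6}$$

Let $I(U)$ count the arcs with both ends in $U$. The number of arcs with both ends outside $U$ is $N-o(U)-r(U)+I(U)$. Therefore

$$I(U)\ge\max\{0,\ o(U)+r(U)-N\}. \tag{7}$$

We claim that any degrees satisfying (6) are realized by a pattern with equality in (7) for all $U\in\mathcal L$ at once.

Start with any set of arcs with these degrees, allowing loops. If (7) is strict for $U$, there is an arc $v\to v'$ inside $U$ and an arc $x\to x'$ outside $U$. Replace them by $v\to x'$ and $x\to v'$. This lowers $I(U)$, and it raises $I(U')$ for no $U'\in\mathcal L$:

- If $U'\subseteq U$ or $U'\cap U=\emptyset$, neither new arc lies inside $U'$.
- If $U'\supsetneq U$, the contribution of the two arcs changes from $1+[x\in U'][x'\in U']$ to $[x\in U']+[x'\in U']$, which is no larger.

So equality holds everywhere after at most $N|\mathcal L|$ exchanges. For singletons, equality and (6) show that no loop remains. This proves the claim.

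Exactly $r(U)-I(U)$ arcs enter $U$. The best value for given degrees is therefore

$$\sum_{U\in\mathcal L}y_U\min\{r(U),\,N-o(U)\}-\sum_{j:\ o_j+r_j>0}\Delta_j .$$

Maximize this subject to (6) by dynamic programming on the inclusion tree of $\mathcal L$. For each $U$ and each pair $(o(U),r(U))\in\{0,\dots,N\}^2$, store the best total of the terms belonging to sets and hosts inside $U$. Combine children one at a time, and read the entry $(N,N)$ at the root. Finally, take the best $N$. ∎

We use two classical results.

- **Arborescence duality** [13], [14]. Given rational arc prices $\pi\ge0$, one can find in polynomial time a cheapest distribution tree $T$, a laminar family of nonempty sets of clients, and weights $y_U\ge0$ with $\sum_Uy_U=\pi(T)$, such that the sets entered by any arc $e$ have total weight at most $\pi_e$.
- **Ellipsoid method** [15, Theorem 6.4.1]. Suppose that a polyhedron is defined by rational inequalities of bit length at most $\varphi$ each. Given a separation oracle, its emptiness can be decided with time and oracle calls polynomial in $\varphi$ and the dimension.

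By linear programming duality, $g\le\rho$ if and only if the polyhedron

$$\Pi(g)=\{\pi\ge0:\ \pi(T)\ge g\ \text{ for all }T,\quad \pi(C)\le\Delta(C)\ \text{ for all }C\}$$

is nonempty. Run the ellipsoid method on $\Pi(g)$, and answer a query $\pi$ as follows.

If $\pi$ has a negative entry, or a cheapest tree has price below $g$, return the violated inequality. Otherwise take the weights $y$ from arborescence duality, and form $\pi'\le\pi$ as in Lemma 4. Every distribution tree enters every nonempty set of clients, so $\pi'(T)\ge\sum_Uy_U\ge g$ for all $T$. Now apply Lemma 4.

- If some pattern has $\pi'(C)>\Delta(C)$, then $\pi(C)>\Delta(C)$ too. Return this inequality.
- Otherwise $\pi'\in\Pi(g)$. Stop and report that $g\le\rho$.

Every returned inequality is a correct oracle answer, so this decides whether $g\le\rho$ in polynomial time. If $g>\rho$, the run ends with the verdict "empty". It is also a valid run for the polyhedron defined by the returned inequalities alone. So these polynomially many inequalities are already infeasible.

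Consider (2) restricted to any family of variables that includes the single-arc patterns and the star at $S$. It is feasible, and by Cramer's rule its value has denominator at most some $\Gamma$ of polynomial bit length, independent of the family. As $0\le\rho\le n\Delta_\Sigma$, bisection finds $g$ with $\rho<g<\rho+\Gamma^{-2}$.

Restrict (2) to the patterns and trees returned for this $g$, together with the single arcs and the star. The value lies in $[\rho,g)$, so it equals $\rho$. Compute a basic optimal solution. There are $n^2$ arcs, so it uses $M$ patterns and $K$ trees with

$$M+K\le n^2+1 .$$

Optimality also gives $\mu_C\le1$ for all $C$.

#### 3) Building the Scheme

Consider only patterns and trees of positive weight. Let $M_e$ and $K_e$ count those that contain arc $e$. For each arc in some tree, put

$$x_e=\sum_{C\ni e}\mu_C>0,\qquad D_e=(M_e+K_e)/x_e .$$

We order the slots using a real-valued virtual time. Pattern $C$ *occurs* at times $j/\mu_C$, for $j=1,2,\dots$. Each occurrence is a separate slot, and ties are ordered arbitrarily.

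Assign a distinct block to each pair $(T,j)$ with integer $j$ and

$$1\le j\le\lambda_T\Big(\beta-\sum_{e\in T}D_e\Big). \tag{8}$$

There are at most $\beta$ such pairs. The block of $(T,j)$ is *released* on arc $e\in T$ at time $j/\lambda_T+\sum_{e'}D_{e'}$. The sum runs over the arcs that precede $e$ on the path from $S$ in $T$. Each arc serves its blocks in order of release. A block takes the earliest occurrence containing $e$ that is strictly later than its release and in which $e$ is still unused.

We claim that a block released on $e$ at time $s$ is served by time $s+D_e$. Among this block and those before it on $e$, take the last one that was served by the first occurrence of $e$ after its own release. Let $s_0\le s$ be that release time. From that block to the present one, the blocks use consecutive occurrences of $e$, starting with the first after $s_0$. All of them were released in $[s_0,s]$, so their number is at most $(s-s_0)x_e+K_e$. The number of occurrences of $e$ in $(s_0,s+D_e]$ is at least

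$$(s-s_0+D_e)x_e-M_e=(s-s_0)x_e+K_e .$$

This proves the claim.

Hence each block reaches the tail of an arc no later than its release there, and crosses the arc strictly later. By (8), all assigned blocks are fully distributed by time $\beta$. Execute the occurrences up to time $\beta$, omitting unused arcs. There are at most $M\beta$ of them, and they cost at most $\beta\rho$.

The number $R$ of unassigned blocks satisfies

$$R\le K+\sum_eD_e\sum_{T\ni e}\lambda_T\le K+\sum_e(M_e+K_e)\le(n+1)(M+K)\le(n+1)^3-1 .$$

Send them along a chain through all clients, at cost at most $(n+1)^3\Delta_\Sigma$. The multiplicative bound follows from $E^*\ge L\ge\beta\Delta_\Sigma/k$. ∎

### E. Proof of Theorem 5

The following lemma is also used in Appendix F. Given $m\le n$, the *reduced costs* are obtained by replacing $\Delta_S$ with $\min\{\Delta_S,c_m\}$.

**Lemma 5.** *Let $E'$ be the energy of an optimal scheme, evaluated with reduced costs.*

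*(a) $E'\le E^*-\beta\max\{0,\Delta_S-c_m\}$.*

*(b) If $h\ge1$ hosts have average reduced cost $\nu$, then $W_j\le j\nu$ for all $j\le\min\{h,m\}$.*

*(c) $E^*\ge\beta(n-m)c_m/k$.*

*Proof.* Part (a) follows from $a_S\ge\beta$. The reduction leaves the $m$ smallest cost values unchanged. So the $j$ cheapest of the $h$ hosts cost at least $W_j$ and at most $j\nu$, which gives (b). For (c), at least $n-m$ clients cost $c_m$ or more, and each is active in at least $\beta/k$ slots. ∎

In this appendix, $m=2k-2$ and $c=c_m$.

#### 1) Lower Bound

Fix $\theta$, and let $p_i$ be the minimum in (3) for client $i$. Consider a nonempty slot. For a client $i$ that downloads $e_i+1$ blocks in it, where $0\le e_i\le k-1$, put $g_i=(e_i+1)p_i-\Delta_i$.

Any two downloading clients satisfy

$$g_i+g_j\le W_{e_i+e_j}. \tag{9}$$

To see this, assume $p_i\ge p_j$. Put $f=\min\{e_i+e_j,k-1\}$ and $f'=e_i+e_j-f$. Then $f\ge e_i$ and $0\le f'\le k-1$. Using the roles $(+1,f+1)$ and $(-1,f'+1)$, we get

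$$g_i+g_j\le(f+1)p_i-\Delta_i+(f'+1)p_j-\Delta_j\le(W_f+\theta)+(W_{k-1+f'}-W_{k-1}-\theta).$$

The right side equals $W_{f+f'}$, because $f'=0$ or $f=k-1$. This proves (9).

Let $h$ be the number of active hosts that do not download, and let $\nu$ be their average reduced cost (with $\nu=0$ if $h=0$). There are no more transfers than active hosts, so $\sum_ie_i\le h$.

If at least two clients download, (9) and Lemma 5(b) give $g_i+g_j\le(e_i+e_j)\nu$ for every pair. Summing over pairs yields $\sum_ig_i\le h\nu$. If only client $i$ downloads, then $h=e_i+1\le k$, and the role $(0,h)$ gives $g_i\le W_h\le h\nu$.

In both cases, the reduced cost of the slot is at least $\sum_i(e_i+1)p_i$. Summing over slots gives $E'\ge\beta\sum_ip_i$. Maximizing over $\theta$ and applying Lemma 5(a), we obtain $E^*\ge\beta(\Delta_S+\Lambda-c)$.

#### 2) Assigning Roles

Define the *rate* of client $i$ in role $(\sigma,r)$ as $(\Delta_i+w(\sigma,r))/r$. Consider the linear program that minimizes the total rate over fractional assignments $\zeta_{i,\sigma,r}\ge0$, subject to

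$$\sum_{\sigma,r}\zeta_{i,\sigma,r}=1\ \text{ for each }i,\qquad\sum_{i,\sigma,r}\frac{\sigma}{r}\,\zeta_{i,\sigma,r}=0 .$$

It is feasible, and its dual is (3), so its value is $\Lambda$. A basic optimal solution has at most $n+1$ positive variables. Thus at most one client is split between roles.

Set aside the split client and the helper clients. This changes the balance sum by at most $2k-1$. For each $\sigma=\pm1$ and each $r$, group the remaining clients of role $(\sigma,r)$ into *bundles* of $r$, leaving at most $r-1$ over.

A bundle contributes exactly $\sigma$ to the balance sum. The leftovers of either sign contribute less than $k$ in absolute value. So the numbers of positive and negative bundles differ by less than $3k$. Match as many positive bundles to negative ones as possible.

Move the leftovers and the members of unmatched bundles to role $(0,r)$, keeping their $r$. If the split client is not a helper, move it to $(0,r)$ for the largest $r$ it used. Each move raises the total rate by at most $W_r/r\le c$. The number of moves is at most

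$$k(k-1)+(3k-1)k+1=4k^2-2k+1 .$$

Give each helper client the rate $\Delta_i\le c$. The total rate is now at most $\Lambda+(4k^2-1)c$.

#### 3) Building the Scheme

Apart from $\beta\Delta_S$, we spend on each group of clients at most $\beta+3k^2$ times its total rate.

First, run a chain through the helper clients and through all matched pairs of bundles in which both bundles have size one. Each of these clients has rate $\Delta_i$ and is active in at most $\beta+1$ slots. The helpers now hold the file.

A client in role $(0,r)$ is served in $\lceil\beta/r\rceil$ slots by helpers $1,\dots,r$. This costs at most $\beta+k$ times its rate.

It remains to serve matched bundles $X_1,\dots,X_r$ and $Y_1,\dots,Y_{r'}$ with $rr'\ge2$. A *round* has one slot for each pair $(X_i,Y_j)$. In that slot, the two clients may send each other one block, and may receive $r-1$ and $r'-1$ blocks respectively from the helpers of their roles. These two sets of helpers are disjoint. A round costs at most $rr'$ times the total rate of the two bundles.

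Split the file into batches of $rr'$ blocks, padding the last with dummy blocks that are never sent. A batch is distributed in consecutive rounds as follows.

- **Case $r,r'\ge2$.** Choose distinct blocks $\xi_1,\dots,\xi_r,\eta_1,\dots,\eta_{r'}$ of the batch, which is possible since $r+r'\le rr'$. In the first round, helpers give each $X_i$ the $(r-1)r'$ blocks other than the $\eta$'s, and each $Y_j$ the $(r'-1)r$ blocks other than the $\xi$'s. In the second round, $X_i$ sends $\xi_i$ to every $Y_j$, and $Y_j$ sends $\eta_j$ to every $X_i$.
- **Case $r'=1$** (the case $r=1$ is symmetric). Write the batch as $\xi_1,\dots,\xi_r$, with indices modulo $r$. In the first round, helpers give $X_i$ all blocks except $\xi_{i+1}$. In the second, $X_i$ sends $\xi_i$ to $Y_1$. In the third, $Y_1$ sends $\xi_{i+1}$ to $X_i$.

The different stages use different arcs, so a new batch can start in every round. Thus $\lceil\beta/(rr')\rceil+2$ rounds suffice. They cost at most $\beta+3rr'\le\beta+3k^2$ times the total rate.

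This proves the first bound on $E(z)$. For $n\ge4k$, Lemma 5(c) gives $\beta c\le2kE^*/n$. Together with the lower bound, this yields

$$\beta\big(\Delta_S+\Lambda+(4k^2-1)c\big)\le E^*+4k^2\beta c\le(1+8k^3/n)E^*,$$

and the second bound follows. ∎

### F. Proof of Theorem 6

Choose constants $n_0\ge4k$ and $\beta_0$ such that

$$(1+3k^2/\beta_0)(1+8k^3/n_0)\le1+\varepsilon\qquad\text{and}\qquad k(n_0+1)^3/\beta_0\le\varepsilon .$$

If $\beta\ge\beta_0$, use Theorem 4 for $n\le n_0$ and Theorem 5 for $n>n_0$.

Assume now that $\beta<\beta_0$. Put $\ell=\lceil3/\varepsilon\rceil$ and $m=k(\ell+1)$. If $n<m+3mk\ell$, there is only a bounded number of schemes without empty slots, and we try them all. So assume that $n\ge m+3mk\ell$.

Call the $m$ cheapest hosts *helpers*, and the other clients *ordinary*. A *restricted schedule* starts with the whole file at every helper and delivers it to the ordinary clients. In each of its slots, the active hosts are ordinary clients that download, together with the $h$ cheapest helpers for some $0\le h\le m$.

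**Lemma 6.** *Some restricted schedule costs at most $(1+2/\ell)E'$, where $E'$ is as in Lemma 5.*

*Proof.* Take the optimal scheme and delete all transfers to helpers. Consider one component of one slot. Call its non-downloading hosts *leaves*. Suppose there are $h$ of them, with average reduced cost $\nu$. If $h\le m$, replace them by the $h$ cheapest helpers. By Lemma 5(b), this does not raise the cost.

Suppose that $h>m$. To *cut* an arc means to let a new leaf send that block in place of the original sender. If the component has a cycle, cut one arc of the cycle. We now have a tree directed towards its root, with at most $h+1$ leaves and in-degrees at most $k$.

While this tree has more than $m$ leaves, choose a deepest vertex whose subtree has more than $\ell+1$ leaves. That subtree has at most $k(\ell+1)=m$ leaves, so the vertex is not the root. Cut its outgoing arc and set the subtree aside. The remaining tree loses at least $\ell+1$ leaves, net of the new one.

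There are at most $(h+1)/(\ell+1)\le h/\ell$ such steps. We end with pieces that have at most $m$ leaves each, and at most $h+1+h/\ell\le(1+2/\ell)h$ leaves in total. In a piece with $j$ leaves, replace the leaves by the $j$ cheapest helpers, at cost $W_j\le j\nu$. The total helper cost is at most $(1+2/\ell)h\nu$.

Run all components and pieces in separate consecutive slots. This is valid because every block sent by an ordinary client was held before the original slot. Each downloading client lies in exactly one piece, so its cost is unchanged. ∎

**Lemma 7.** *For bounded $\beta$, a cheapest restricted schedule can be found in polynomial time.*

*Proof.* Label an ordinary client by the set of blocks it holds and the number of slots in which it has been active. That number is at most $\beta$, so there are at most $2^\beta(\beta+1)$ labels. A *state* records how many ordinary clients have each label. There are polynomially many states.

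Describe a slot by the number of clients with each combination of a label, a nonempty set of at most $k$ missing blocks to download, and a held block to upload (or none). There are polynomially many descriptions.

A description that uses only clients available in the state is realizable exactly when two conditions hold. No block is uploaded by ordinary clients more often than it is downloaded, and the total shortfall $h$ is at most $m$. Indeed, a client that uploads a block does not download it, so the uploads and downloads of each block can be matched arbitrarily. The $h$ cheapest helpers supply the rest. Give this transition the weight $W_h$.

Shortest paths from the initial state give the least helper cost for each state in which all ordinary clients hold the file. Such a state fixes the multiset of their activity counts. Ordinary clients are interchangeable in a restricted schedule, so their own cost is minimized by giving larger counts to cheaper clients. Choose the final state with the smallest total. ∎

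The algorithm sends the file to the helper clients by a chain, and then runs a cheapest restricted schedule. Its energy is at most

$$\beta\Delta_S+(\beta+1)mc_m+(1+2/\ell)E'\ \le\ (1+2/\ell)E^*+3\beta mc_m\ \le\ (1+3/\ell)E^* .$$

The first inequality uses Lemma 5(a). The second uses Lemma 5(c) and $n-m\ge3mk\ell$. Since $3/\ell\le\varepsilon$, the theorem follows. ∎
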